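# Crystals Whose Optimize-and-Interpolate Equation Is Regular on Every Simplicial Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "optimize and interpolate" reduction of a crystal imposes force balance only at the nodes of a mesh. We ask which crystals make its Jacobian nonsingular for every mesh. We consider homogeneous states of Bravais crystals with finite-range two-body interactions, a clamped boundary, and piecewise linear interpolation. The Jacobian is the one obtained when each bond issuing from a node stays within one element.

In two dimensions, one matrix inequality on the force constants gives regularity on all triangulations of all convex polygons, with a bound independent of the mesh. It holds for the triangular Lennard-Jones crystal over an explicit range of lattice constants. In three dimensions we characterize the stable crystals, with at most three displacement components, that are regular on all meshes with real node coordinates. They are those whose reduced equation splits into scalar equations with nonnegative weights. For any other, including the nearest-neighbor face-centered cubic crystal, every mesh can be made singular by adding nodes inside one element. The meshes we construct contain very thin elements.

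## 1. Introduction

This work concerns the reduced equation of the nonlocal quasi-continuum method [7, 13]. The displacement of a crystal is interpolated from representative atoms, and equilibrium is required at those atoms only. Anitescu, Negrut, Zapol, and El-Azab [1] call this the "optimize and interpolate" equation (RE). Its Jacobian is in general not symmetric, and stability of the crystal does not obviously make it invertible.

In [1, Theorem 1], invertibility is derived from the *H-T assumption*, which asks that interpolated displacements leave the other atoms almost free of force. The assumption is tested there on a chain. In higher dimensions there is little reason to expect it, since a piecewise linear displacement exerts forces all along the element faces [10, Remark 3].

Up to a scaling of rows, (RE) is the node-based summation rule of Knap and Ortiz [7]. They computed a zero-energy mode for a free cube with nodes at its eight corners, and they turned to cluster rules. Luskin and Ortner [10] analyzed the accuracy of such rules for a chain and left higher dimensions open. Stability results for force-based atomistic-to-continuum coupling [2, 9] concern a different operator, with a continuum model in the coarse region. Collocation of peridynamic equations has been analyzed on Cartesian grids [8]. We know of no result that decides the regularity of (RE) for an elastic crystal on general simplicial meshes.

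The H-T assumption ties the mesh to the crystal. We ask instead: *for which crystals does the choice of mesh not matter?* The answer depends on the dimension.

- In the plane, a sufficient condition is the positivity of one matrix built from the force constants (Theorem 1). The domain must be convex, but the angles, grading, and valences of the mesh are unrestricted. The mean value Laplacian of Floater [3] is then a uniform preconditioner, and (RE) has no spurious solutions of small strain (Corollary 1). The condition is sharp along an explicit family of stable crystals. We do not prove that it is necessary in general.
- In space, a stable crystal with at most three components is regular on all meshes if and only if its reduced equation splits into scalar equations with nonnegative weights (Theorem 2). Exact singularity is obtained with real node coordinates. If the equation does not split at all, we also obtain meshes with nodes at lattice sites on which the Jacobian has a negative eigenvalue.

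The planar proof follows the pattern of the Cordes theory of nondivergence equations, which rests on the Miranda–Talenti inequality [14]. Discrete versions of that inequality use higher-order elements [4, 12]; ours is for piecewise linear functions. Its proof sums signed areas and estimates them by Wirtinger's inequality, an idea that goes back to Weyl's proof of the infinitesimal rigidity of convex polyhedra [15]. The conclusion of Theorem 2 resembles the theorem of Maz'ya and Kresin that only essentially scalar elliptic systems obey the maximum modulus principle [11]. Here the hypothesis is invertibility alone, and the proof is different.

Section 2 sets up the problem, Section 3 proves the two theorems, and Section 4 applies them to specific crystals.

**Notation.** For symmetric matrices, $P\succ0$ means positive definite. Norms are Euclidean, without nodal weights. We write $t_\pm=\max(\pm t,0)$ and $e(\theta)=(\cos\theta,\sin\theta)$. A *mesh* is a conforming simplicial subdivision of a polytope. For a continuous piecewise linear $u$, the one-sided derivative at $x$ along the vector $z$ is $\partial_zu(x)$. It is positively homogeneous in $z$.

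## 2. Formulation of the Reduced Problem

Let $\Lambda\subset\mathbb R^d$ be a Bravais lattice, $\mathcal N=-\mathcal N$ a finite set of nonzero lattice vectors (the bonds), and $\Omega$ a polytope. A displacement $u:\Lambda\to\mathbb R^n$ is required to vanish at all sites outside the interior of $\Omega$. The full problem is

$$\text{(O)}\qquad \min_u\ f(u)=\frac12\sum_{x\in\Lambda}\sum_{b\in\mathcal N}\big[V_b(u(x+b)-u(x))-V_b(0)\big].$$

The functions $V_b$ are $C^2$ near $0$ and satisfy $V_{-b}(-z)=V_b(z)$. For a pair potential $\phi$ one has $n=d$ and $V_b(z)=\phi(|b+z|)$. The state $u=0$ is a critical point. Its force constants $\Phi(b)=\nabla^2V_b(0)$ are symmetric and even in $b$.

**Stability Assumption:** $\sum_b\Phi(b)(1-\cos\xi\cdot b)\succ0$ unless $\xi\cdot\Lambda\subset2\pi\mathbb Z$.

By Plancherel's theorem, this makes $u=0$ a regular local minimizer of (O). The representative atoms are the interior nodes of a mesh of $\Omega$, and the operator $T$ of [1] is piecewise linear interpolation. The interpolation assumption of [1] then holds without error at $u=0$.

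**Mesh Assumption:** The nodes belong to $\Lambda$. For each interior node $x$ and each $b\in\mathcal N$, the segment $[x,x+b]$ lies in one element.

Under this assumption $u(x+b)-u(x)=\partial_bu(x)$, and the reduced equation is

$$\text{(RE)}\qquad -\sum_{b\in\mathcal N}\nabla V_b(\partial_bu(x))=0\quad\text{at every interior node }x.$$

Let $\mathcal R$ be the set of primitive lattice vectors on the rays of the bonds. Put $K(r)=\sum_{j\ge1}j\,\Phi(jr)$, with $\Phi=0$ off $\mathcal N$. The Jacobian of (RE) at $u=0$ is

$$(Ju)(x)=-\sum_{r\in\mathcal R}K(r)\,\partial_ru(x),\qquad u|_{\partial\Omega}=0. \tag{1}$$

We use (1) to define $J$ on **every** mesh, with real node coordinates. Dilating a mesh by $N$ divides $J$ by $N$. A mesh whose nodes have rational lattice coordinates satisfies the mesh assumption after a suitable integer dilation.

For a linear form $p$ on $\mathbb R^d$, let $C(p)=\sum_r|p(r)|K(r)$. Integrating the matrix in the stability assumption along $\xi=tp$ against $t^{-2}dt$ gives $\frac\pi2C(p)$. Stability therefore implies

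$$C(p)\succ0\quad\text{for all }p\ne0, \tag{2}$$

and this is the only consequence of it that we use. For $d=1$, (2) already makes $J$ nonsingular, since $Ju(x)$ is a fixed definite matrix times the jump of $u'$.

A change of variables $u\mapsto Pu$ replaces $K(r)$ by $P^TK(r)P$. It affects neither (2) nor the sign of $\det J$. We call the crystal *decoupled* if some invertible $P$ makes all $P^TK(r)P$ diagonal. We call it *monotone* if, in addition, the diagonal entries are nonnegative.

**Lemma 1.**

*(i) For fixed mesh combinatorics, $J$ depends continuously on the nodes.*

*(ii) Subdivide one element $\Delta$, using new nodes in its interior only. The new determinant is $\det J\cdot\det J_\Delta$, where $J_\Delta$ is the matrix (1) of the mesh of $\Delta$.*

*(iii) If the crystal is monotone and (2) holds, then $\det J>0$ on every mesh.*

*Proof.* (i) For fixed nodal values, the element gradients vary continuously. The functions $z\mapsto\partial_zu(x)$ are thus uniformly Lipschitz. They converge for $z$ in the interior of the cone of any element at $x$, hence for all $z$.

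(ii) Since $K$ is even, (1) vanishes wherever $u$ is locally affine. In particular, the old hat functions give zero at the new nodes. In the basis of the old hat functions and the hat functions of the new nodes, the matrix is block triangular. This change of basis has determinant one.

(iii) We may take $n=1$ and $K\ge0$. Suppose that $(J+\lambda)u=0$ with $\lambda\ge0$ and $\max u>0$. An extreme point $x$ of the convex hull of the maximizers is an interior node. There $\partial_ru(x)\le0$ for all $r$, and $\partial_ru(x)$, $\partial_{-r}u(x)$ cannot both vanish. Hence $Ju(x)>0$, a contradiction. So $J$ has no eigenvalue in $(-\infty,0]$. □

## 3. Analysis of the Reduced Equation

### 3.1. The Planar Case: Regularity on Every Triangulation

Let $d=2$, with $n$ arbitrary.

**Area Assumption:** There is a matrix $X\succ0$ such that

$$\mathcal A(X)=\sum_{r,r'\in\mathcal R}|\det(r,r')|\;K(r)\,X\,K(r')\succ0.$$

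For $n=1$ and $K\ge0$, $\mathcal A(1)$ is twice the area of the Minkowski sum of the segments $[0,K(r)r]$. In general the $K(r)$ may be indefinite and need not commute. The change of variables $P=X^{1/2}$ reduces the assumption to the case $X=I$, which we adopt. Set

$$B=\sum_r|r|K(r),\qquad (Du)(x)=-\frac1{2\pi}\int_0^{2\pi}\partial_{e(\theta)}u(x)\,d\theta .$$

The operator $D$ is the mean value Laplacian [3], acting on each component. The proof of Lemma 1(iii) shows that $\det D>0$. We let $B$ act at each node.

**Theorem 1.** *Suppose that the area assumption holds with $X=I$. Then $B$ is invertible, and*

$$\kappa=\Big(1-\frac\pi2\,\lambda_{\min}\big(B^{-1}\mathcal A(I)B^{-1}\big)\Big)^{1/2}$$

*belongs to $[0,1)$. On every mesh of every convex polygon,*

$$\|I-B^{-1}JD^{-1}\|\le\kappa. \tag{3}$$

*In particular, $J$ is nonsingular, and $B^{-1}JD^{-1}$ has condition number at most $(1+\kappa)/(1-\kappa)$. If (2) also holds, then $\det J>0$.*

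The proof combines one inequality about meshes with one about crystals. For $2\pi$-periodic Lipschitz functions $g,h$ with values in $\mathbb R^n$ and means $\bar g,\bar h$, define

$$E(g,h)=\int_0^{2\pi}\big(g'\cdot h'-(g-\bar g)\cdot(h-\bar h)\big)\,d\theta,\qquad E(g)=E(g,g).$$

By Wirtinger's inequality [5], this form is positive semidefinite. For a node $x$, write $g_x(\theta)=\partial_{e(\theta)}u(x)$. At interior nodes, $Du(x)=-\bar g_x$.

**Lemma 2.** *Let $u$ be continuous and piecewise linear on a mesh of a convex polygon, and zero on the boundary. Then*

$$\frac1{2\pi}\sum_{x\ \mathrm{interior}}E(g_x)\le\|Du\|^2.$$

*Proof.* It suffices to treat scalar $u$. For each node $x$, let $a_x=\int(g_x^2-g_x'^2)\,d\theta$, taken over the directions that point into the polygon.

Consider a triangle on which $\nabla u=\rho\,e(\theta_0)$. In each of its three corners the integrand is $\rho^2\cos2(\theta-\theta_0)$. The three corner sectors, together with their negatives, tile the circle of directions. The integrand has period $\pi$ and mean zero, so the three corner integrals add up to zero. Hence $\sum_xa_x=0$, where the sum includes the boundary nodes.

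At a boundary node, $g_x$ is defined on an interval of length at most $\pi$ and vanishes at both ends. Wirtinger's inequality gives $a_x\le0$. The sum over the interior nodes is therefore nonnegative, and at these nodes $a_x=2\pi\bar g_x^2-E(g_x)$. □

**Lemma 3.** *If $\mathcal A(I)\succ0$, then $B$ is invertible, $\kappa\in[0,1)$, and at every interior node*

$$|B^{-1}Ju(x)-Du(x)|\le\kappa\,\big(E(g_x)/2\pi\big)^{1/2}.$$

*Proof.* Write $r=|r|e(\theta_r)$, and put

$$M(\theta)=\frac14\sum_r|r|\,|\sin(\theta-\theta_r)|\,K(r).$$

Then $\int_0^{2\pi}M=B$. In the sense of distributions, $|\sin|''+|\sin|=2(\delta_0+\delta_\pi)$. Since $K$ is even, it follows that $M''+M=\sum_r|r|K(r)\delta_{\theta_r}$. For every $v\in\mathbb R^n$ and every periodic Lipschitz $g$,

$$v\cdot\sum_r|r|K(r)g(\theta_r)=\int_0^{2\pi}(Mv\cdot g-M'v\cdot g')\,d\theta=Bv\cdot\bar g-E(Mv,g). \tag{4}$$

Taking $g=Mv$ yields

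$$\frac14\,v^T\mathcal A(I)v=\frac1{2\pi}|Bv|^2-E(Mv).$$

Because $E\ge0$, the matrix $B^2-\frac\pi2\mathcal A(I)$ is positive semidefinite. Thus $B$ is invertible and $\kappa\in[0,1)$. The same identity gives $E(Mv)\le\kappa^2|Bv|^2/2\pi$.

Now take $g=g_x$ and $v=B^{-1}w$ in (4), with $|w|=1$. This gives

$$w\cdot\big(B^{-1}Ju(x)-Du(x)\big)=E(Mv,g_x).$$

The Cauchy–Schwarz inequality for $E$ completes the proof. □

**Proof of Theorem 1.** Square the inequality of Lemma 3, sum over the interior nodes, and apply Lemma 2. The result is $\|B^{-1}Ju-Du\|\le\kappa\|Du\|$, which is (3).

By (3), $B^{-1}JD^{-1}$ is joined to $I$ by a segment of invertible matrices, so its determinant is positive. Under (2) we have $B=\frac14\int_0^{2\pi}C(e(\theta))\,d\theta\succ0$, and hence $\det J>0$. □

Lemma 3 is applied at one node at a time, so the force constants may vary between nodes. This has a nonlinear consequence.

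**Corollary 1.** *Under the area assumption there is $\rho>0$, depending only on the crystal, with the following property. On every mesh of a convex polygon that satisfies the mesh assumption, $u=0$ is the only solution of (RE) with $\|\nabla u\|_{L^\infty}\le\rho$.*

*Proof.* Let $u$ be such a solution, and define

$$\Phi_x(b)=\int_0^1\nabla^2V_b\big(t\,\partial_bu(x)-(1-t)\,\partial_{-b}u(x)\big)\,dt.$$

These matrices are symmetric and even in $b$. They satisfy

$$\nabla V_b(\partial_bu)+\nabla V_{-b}(\partial_{-b}u)=\Phi_x(b)(\partial_bu+\partial_{-b}u).$$

Thus (RE) reads $\sum_b\Phi_x(b)\partial_bu(x)=0$. For small $\rho$, each $\Phi_x$ is close enough to $\Phi$ to satisfy the area assumption with $X=I$. Let $\kappa_x<1$ be its constant. Lemmas 3 and 2 give $\|Du\|\le(\max_x\kappa_x)\|Du\|$, so $u=0$. □

### 3.2. The Three-Dimensional Case: Only Monotone Crystals

**Theorem 2.** *Let $d=3$ and $n\le3$, and suppose that (2) holds.*

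*(i) If the crystal is monotone, then $\det J>0$ on every mesh.*

*(ii) If it is not monotone, then any mesh can be turned into one with singular $J$ by subdividing any one of its elements, with finitely many new nodes interior to that element.*

*(iii) If it is not decoupled, then every tetrahedron with vertices in $\Lambda$ has an integer dilate with a mesh that satisfies the mesh assumption and has $\det J<0$. On that mesh $J$ has a negative eigenvalue.*

Part (i) is Lemma 1(iii). For the rest, we insert nodes closer and closer to one fixed node, each at a much smaller distance than the last. This lets us control the Schur complement at the fixed node, until it approximates any positive combination of products of the $K(r)$.

We first fix a normalization. By (2), $\mathcal R$ spans $\mathbb R^3$. Choose a basis $(\omega_0,f_1,f_2)$ such that $\omega_0$ lies in no plane spanned by two elements of $\mathcal R$. For $\omega$ near $\omega_0$, let $(\ell,p,q)$ be the dual basis of $(\omega,f_1,f_2)$, and put

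$$\tau_\omega=|p|+|q|,\qquad A_\omega=\sum_r\tau_\omega(r)K(r)=C(p)+C(q)\succ0.$$

After a change of variables, $A_{\omega_0}=I$. With $\tau=\tau_{\omega_0}$, this says

$$\sum_r\tau(r)K(r)=I,\qquad \tau(r)>0\ \text{ for all } r\in\mathcal R. \tag{5}$$

Let $\mathcal K$ be the closed convex cone generated by $I$ and all products of the matrices $K(r)$. It is closed under multiplication.

Fix a tetrahedron $\Delta$, and place the origin in its interior. Consider a mesh of $\Delta$ that has a node at $0$ and whose only boundary nodes are the four vertices. Let $J^\circ$ be $J$ with the rows and columns of the node $0$ deleted. We call the mesh *rooted* if $\det J^\circ>0$, the empty determinant being $1$.

A rooted mesh carries a unique piecewise linear function $U$, with $n\times n$ matrix values, such that $U(0)=0$, $U=I$ on $\partial\Delta$, and $\sum_rK(r)\partial_rU=0$ at all other interior nodes. The *germ* of the mesh is $G(z)=\partial_zU(0)$. Its *fan* consists of the cones spanned by the faces that contain $0$. By the Schur complement formula,

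$$\det J=\det J^\circ\cdot\det S(G),\qquad S(G)=\sum_rK(r)G(r). \tag{6}$$

Let $\mathcal G$ be the closure of the set of positive multiples of germs, under uniform convergence on the unit sphere. Its elements are continuous and positively homogeneous.

Let $Q$ be a pointed convex polyhedral cone with an interior point $\omega$. Write $Q=\{\psi\ge0\}$, where $\psi$ is the minimum of finitely many linear forms, each equal to $1$ at $\omega$. Then $\psi(z+t\omega)=\psi(z)+t$. We call $(Q,\omega)$ *admissible* if

$$A=\sum_r\psi_-(r)K(r)\succ0 .$$

For an admissible pair, define a bounded linear operator $\mathcal M$ on continuous homogeneous functions by

$$\mathcal MG(z)=G\big(z-\psi_+(z)\omega\big)+\psi_+(z)\,s(G),\qquad s(G)=A^{-1}\sum_rK(r)\,G\big(r+\psi_-(r)\omega\big). \tag{7}$$

We call the points $r+\psi_-(r)\omega$, which lie in $Q$, the *sample points*. Note that $\mathcal MG=G$ outside the interior of $Q$, and that $\mathcal MG(\omega)=s(G)$. If $G$ is linear on $Q$, then $\mathcal MG=G$, because $K$ is even.

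**Lemma 4.** *Let a rooted mesh have germ $G$. Let $(Q,\omega)$ be admissible, with $Q$ a union of cones of the fan. Insert the node $y=\delta\omega$ as follows. Replace each element $[0,a,b,c]\subset Q$ by $[y,a,b,c]$, and for each mesh triangle $[0,a,b]\subset\partial Q$ add the element $[0,y,a,b]$.*

*For small $\delta>0$ the result is a rooted mesh. Its fan does not depend on $\delta$, and its germ tends to $\mathcal MG$ as $\delta\to0$.*

*Proof.* The elements $[0,a,b,c]\subset Q$ form a polyhedron. For small $\delta$, the point $y$ is strictly on the inner side of each of its boundary triangles. The construction joins these triangles to $y$, so it yields a mesh.

Keep $U(0)=0$, and take as variables the values at the old nodes and $s=U(y)/\delta$. Fix these variables and let $\delta\to0$. The gradient on $[y,a,b,c]$ tends to the old gradient on $[0,a,b,c]$. The gradient on $[0,y,a,b]$ is independent of $\delta$: it maps $\omega,a,b$ to $s,U(a),U(b)$. All gradients are thus bounded. As in Lemma 1(i), it is enough to find the limits of directional derivatives on a dense set of directions.

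At an old node other than $0$, these limits are the old directional derivatives. The equations there tend to the old equations, which do not involve $s$.

At $y$, the cones of the elements tend to $\operatorname{cone}(a,b,c)$ and $\operatorname{cone}(-\omega,a,b)$. Write $\tilde G(z)$ for the derivative at $0$ of the old interpolant of the nodal values. Then

$$\partial_zU(y)\to\tilde G\big(z+\psi_-(z)\omega\big)-\psi_-(z)\,s .$$

The equation at $y$ therefore tends to $As=\sum_rK(r)\tilde G(r+\psi_-(r)\omega)$.

The limiting matrix is block triangular, with diagonal blocks $J^\circ$ and $A$. Hence the new mesh is rooted for small $\delta$, and the solution converges, with $\tilde G\to G$ and $s\to s(G)$. The new germ is linear on each $\operatorname{cone}(\omega,a,b)$, and it equals $\tilde G$ outside $Q$. Its limit is (7). □

**Lemma 5.** *Let $(a,b,v)$ be a basis with dual basis $(\alpha,\beta,\eta)$. Put $\omega=a+b$ and*

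$$Q_\varepsilon=\operatorname{cone}(a,\,b,\,\omega+\varepsilon v,\,\omega-\varepsilon v),\qquad\text{so that}\quad \psi=\min(\alpha,\beta)-|\eta|/\varepsilon.$$

*For small $\varepsilon$ the pair $(Q_\varepsilon,\omega)$ is admissible. Moreover, $s(G)\to G(\omega)$ as $\varepsilon\to0$, for every continuous homogeneous $G$.*

*Proof.* We have $\varepsilon\psi_-(r)\to|\eta(r)|$. Hence $\varepsilon A\to C(\eta)\succ0$ and $\varepsilon G(r+\psi_-(r)\omega)\to|\eta(r)|G(\omega)$. □

**Lemma 6.** *Given a rooted mesh and finitely many planes through $0$, there are rooted meshes whose germs are arbitrarily close to the given germ and in which no cone of the fan crosses any of the planes. Consequently, $\mathcal M\mathcal G\subset\mathcal G$ for every admissible pair.*

*Proof.* We treat one plane $\Pi$ by refining the fan; the others are then handled in turn. Suppose that the fan contains $\operatorname{cone}(a,b)$, with $a$ and $b$ strictly on opposite sides of $\Pi$. Scale $a$ and $b$ so that $\omega=a+b\in\Pi$. Choose $v\in\Pi$ independent of $a,b$, and use the notation of Lemma 5.

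For small $\varepsilon$, the points $c_\pm=\omega\pm\varepsilon v$ are interior to the two three-dimensional cones adjacent to $\operatorname{cone}(a,b)$. Each of these cones, paired with its point $c_\pm$, is admissible. Indeed $\varepsilon\psi_-\to(\pm\eta)_-$, so $\varepsilon A\to\frac12C(\eta)$. The germ $G$ is linear on both cones, so the two corresponding operators leave it unchanged.

Apply Lemma 4 to these two pairs, and then to $(Q_\varepsilon,\omega)$. The last cone is by then the union of the two cones $\operatorname{cone}(a,b,c_\pm)$ of the fan. Since $G$ is linear on each of them, the third operator changes $G$ by

$$\psi_+\cdot\big(s(G)-G(\omega)\big).$$

We have $\psi_+\le\alpha_+$, so by Lemma 5 this change tends to zero uniformly on the sphere. Taking first $\varepsilon$ small, and then the three values of $\delta$ successively small, we obtain a germ as close to $G$ as we wish.

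The new fan refines the old one and no longer contains $\operatorname{cone}(a,b)$. Every new two-dimensional cone has a generator in $\Pi$. The number of two-dimensional cones that cross $\Pi$ has thus dropped by one. After finitely many steps there are none, and then no cone crosses $\Pi$.

For the last assertion, apply the first to the facet planes of $Q$. Then use Lemma 4 and the continuity of $\mathcal M$. □

**Lemma 7.** *For $j=1,\dots,m$, let $z_j=a_j+b_j$ with $a_j,b_j$ linearly independent. Suppose that*

$$\operatorname{cone}(a_j,b_j)\ \text{contains none of } a_i,\ b_i,\ z_i\quad(i\ne j). \tag{8}$$

*For each $G\in\mathcal G$ there is $G'\in\mathcal G$ with every $G'(z_j)$ arbitrarily close to $G(a_j)+G(b_j)$.*

*Proof.* Fix $j$, and apply Lemma 5 with $a=a_j-\vartheta b_j$ and $b=\vartheta b_j$, so that $\omega=a_j$. For small positive $\vartheta$ and $\varepsilon$, the cone $Q_\varepsilon$ misses all the points in (8), and the values of $G$ there are unchanged. We have $\psi(b_j)=0$ and $\psi(z_j)=1$. Hence $\mathcal MG(z_j)=G(b_j)+s(G)$, which tends to $G(b_j)+G(a_j)$. Do this for each $j$ in turn, using Lemma 6. □

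The next lemma is where three dimensions are essential: generic planar cones avoid any given finite set of rays.

**Lemma 8.** *Let $z_1,\dots,z_m$ be nonzero vectors on distinct rays, and let $X_1,\dots,X_m\in\mathcal K$. There is $G\in\mathcal G$ with every $G(z_j)$ arbitrarily close to $X_j$.*

*Proof.* Call a set of matrices *free* if the statement holds with that set in place of $\mathcal K$. Define

$$\mathcal X_0=\{tI:t\ge0\},\qquad \mathcal X_{k+1}=\Big\{Y+\sum_rK(r)X_r:\ Y,\ X_r\in\mathcal X_k\Big\}.$$

These convex cones increase, and their union is dense in $\mathcal K$. It suffices to show that each is free.

*The cone $\mathcal X_0$.* By homogeneity and a limit, we need only treat $X_j=I$. The mesh that joins $0$ to the vertices of $\Delta$ is rooted. Its germ is $\gamma I$, where $\gamma$ is the gauge function of $\Delta$.

Choose vectors $v_j$ generically. Then the plane spanned by $z_j$ and $v_j$ contains no $v_i$ with $i\ne j$, and no $z_i$ other than multiples of $z_j$. Put

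$$a_j=z_j/2+T_jv_j,\qquad b_j=z_j/2-T_jv_j .$$

Condition (8) holds when all $T_j$ are large. Each sum $\gamma(a_j)+\gamma(b_j)$ is continuous in $T_j$ and tends to infinity. We can therefore choose large $T_j$ that give all these sums the same value. Apply Lemma 7 and divide by that value.

*The induction step.* Suppose that $\mathcal X_k$ is free, and let $X_j=Y_j+\sum_rK(r)X_{j,r}$ with $Y_j,X_{j,r}\in\mathcal X_k$. Choose $\omega_j$ near $\omega_0$, and put $b_j=z_j-\omega_j$.

For a generic choice, (8) holds with $a_j=\omega_j$. Indeed, for $i\neq j$, none of

$$\det(z_j,\omega_j,\omega_i),\qquad\det(z_j,\omega_j,z_i-\omega_i),\qquad\det(z_j,\omega_j,z_i)$$

vanishes identically. The one exception is the last, when $z_i$ is opposite to $z_j$, and then $z_i$ is outside the cone anyway.

Around $\omega=\omega_j$ take the cone $Q_j$ defined by $\psi=\ell-\tau_\omega/\varepsilon$. For small $\varepsilon$, these cones meet only at $0$ and contain no $b_i$. Also $\psi(r)<0$ for all $r\in\mathcal R$, so evenness of $K$ gives $A=A_{\omega_j}/\varepsilon$. The pair $(Q_j,\omega_j)$ is thus admissible, and

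$$s(G)=A_{\omega_j}^{-1}\sum_rK(r)\,G(z_{j,r}),\qquad z_{j,r}=\varepsilon\big(r+\psi_-(r)\omega_j\big)\in Q_j .$$

Modulo $\omega_j$, the point $z_{j,r}$ equals $\varepsilon r$. By the choice of $\omega_0$, these classes are nonzero and lie on distinct rays. Hence all the $z_{j,r}$ and $b_j$ lie on distinct rays.

Choose $G\in\mathcal G$ with $G(z_{j,r})$ close to $X_{j,r}$ and $G(b_j)$ close to $Y_j$. Apply the $m$ operators $\mathcal M$, and then Lemma 7. The resulting value at $z_j$ is arbitrarily close to

$$Y_j+A_{\omega_j}^{-1}\sum_rK(r)X_{j,r}.$$

This tends to $X_j$ as $\omega_j\to\omega_0$. □

**Lemma 9.** *If $n\le3$ and the crystal is not decoupled, then $\mathcal K$ contains a matrix with negative determinant.*

*Proof.* Some $W=K(r)$ and $W'=K(r')$ fail to commute. We claim that $W$ has a simple largest or smallest eigenvalue whose unit eigenvector $v$ is not an eigenvector of $W'$. Since $n\le3$, the eigenspaces of $W$ are the lines of its simple extreme eigenvalues and the orthogonal complement of these lines. If $W'$ preserved those lines, it would preserve all the eigenspaces and commute with $W$. This proves the claim.

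By (5), both $I+\varepsilon W$ and $I-\varepsilon W$ belong to $\mathcal K$ for small $\varepsilon$. The normalized powers of one of them converge to $vv^T$, so $vv^T\in\mathcal K$. With $w=W'v$, the cone $\mathcal K$ then contains

$$W'vv^T+vv^TW'=wv^T+vw^T.$$

Since $w$ is not parallel to $v$, this matrix has one positive and one negative eigenvalue, namely $v\cdot w\pm|w|$. Any remaining eigenvalue is zero. Adding a small positive multiple of $I$ makes the determinant negative. □

**Proof of Theorem 2.** For (iii), take $X\in\mathcal K$ from Lemma 9. By Lemma 8 there is $G\in\mathcal G$ with $G(r)$ close to $\tau(r)X$ for all $r\in\mathcal R$. By (5), $S(G)$ is close to $X$. By (6), some rooted mesh of $\Delta$ has $\det J<0$. Using Lemma 1(i), move its interior nodes to rational positions, and dilate.

For (ii), Lemma 1(ii) shows that it suffices to find a mesh of $\Delta$ with singular $J$ and no new boundary nodes. If the crystal is decoupled but not monotone, restrict to a scalar component in which some $K(r)$ is negative. That component satisfies (2), and a null vector for it gives one for the crystal. Together with Lemma 9, this allows us to assume that some $X\in\mathcal K$ has $\det X<0$. We will make the determinant change sign by moving one node.

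Start from the values $X_r=\tau(r)(I+\zeta I)$, and replace them one at a time by $\tau(r)(X+\zeta I)$. For all small $\zeta>0$, every intermediate sum $\sum_rK(r)X_r$ is nonsingular. The first has positive determinant and the last has negative determinant. Hence there are $r_0\in\mathcal R$ and matrices $Y_1,Y_2,X_r\in\mathcal K$ such that

$$S_i=K(r_0)Y_i+\sum_{r\ne r_0}K(r)X_r,\qquad i=1,2,$$

have determinants of opposite signs.

Let $(\ell,p,q)$ now be dual to a basis that begins with $r_0$, and put $Q=\{\ell\ge(|p|+|q|)/\varepsilon\}$. Fix $\varepsilon$ so small that $Q$ contains no other element of $\mathcal R$ and $(Q,r_0)$ is admissible. This is possible because $\varepsilon A\to C(p)+C(q)$.

Choose $v_1,v_2$ whose classes modulo $r_0$ are independent and are not parallel to the class of any $r\ne\pm r_0$. Put $\omega_i=r_0+tv_i$. For small $t>0$ both pairs $(Q,\omega_i)$ are admissible. Denote their data by $\psi^i,s_i,\mathcal M_i$. Then $\mathcal M_iG(r)=G(r)$ for $r\ne r_0$, and

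$$\mathcal M_iG(r_0)=G(z_i)+\psi^i(r_0)\,s_i(G),\qquad z_i=r_0-\psi^i(r_0)\,\omega_i\in Q .$$

Modulo $r_0$, the point $z_i$ is a negative multiple of $v_i$. Modulo $r_0$, the sample points of $\mathcal M_i$ are $0$ (for $r=r_0$), a positive multiple of $v_i$ (for $r=-r_0$), and $r+O(t)$ otherwise. For small $t$, the rays of $z_1$ and $z_2$ are therefore distinct and contain no sample point of either operator.

By Lemma 8, we may prescribe $G$ approximately to be $Y_i$ at $z_i$, to be $0$ at all sample points, and to be $X_r$ at $r\ne r_0$. Then $S(\mathcal M_iG)$ is close to $S_i$ for both $i$. By Lemma 6, we may take $G$ to be a positive multiple of the germ of a rooted mesh in which $Q$ is a union of cones of the fan.

Insert $y=\delta\omega_1$ or $y=\delta\omega_2$ as in Lemma 4. For small $\delta$, the two meshes have the same combinatorics, and by (6) their determinants have opposite signs. The positions $y$ strictly on the inner side of all the boundary triangles in Lemma 4 form a convex set. The mesh thus remains valid as $y$ moves along the segment between these two positions. By Lemma 1(i), $\det J$ vanishes somewhere on the segment. □

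## 4. Examples

### 4.1. The Triangular Lennard-Jones Crystal

**Proposition 1.** *Let $\phi(\rho)=(\sigma/\rho)^{12}-(\sigma/\rho)^6$. Let $\Lambda$ be the triangular lattice with spacing $a$, where $\sigma\le a\le3^{1/6}\sigma$. Let $\mathcal N$ consist of all bonds within any fixed cutoff radius not smaller than $a$. Then $\mathcal A(I)\succ0$ and $B\succ0$.*

*Proof.* Scale so that $a=1$, and put $t=\sigma^{-6}\in[1,3]$. Up to a positive factor, a bond of length $\rho$ has

$$\Phi(b)=\mu I+\nu\,(2bb^T/\rho^2-I),\qquad \mu=12\rho^{-14}-3t\rho^{-8},\quad \nu=14\rho^{-14}-4t\rho^{-8}.$$

By hexagonal symmetry, $\mathcal A(I)=\alpha I$. Taking traces gives

$$\alpha=\sum_{b,b'}|\det(b,b')|\,\big(\mu\mu'+\nu\nu'\cos2\angle(b,b')\big).$$

For nearest neighbors, $\mu_1=12-3t$ and $\nu_1=14-4t$ are positive. Pairs of nearest neighbors contribute

$$12\sqrt3\,(\mu_1^2-\nu_1^2/2)\ge20\,(46-16t+t^2).$$

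All other bonds have $\rho\ge\sqrt3$, so $|\mu|\le3t\rho^{-8}$ and $|\nu|\le4t\rho^{-8}$. The $k$th hexagonal shell has $6k$ sites, at distance at least $\sqrt3k/2$. Hence

$$Z=\sum_{|b|>1}|b|^{-7}\le6\cdot3^{-7/2}+6\cdot2^{-7}+6\,(2/\sqrt3)^7\sum_{k\ge3}k^{-6}<0.21 .$$

We also have $\sum_{|b|=1}|\det(b,b')|\le4|b'|$. The mixed pairs therefore contribute at most $8Zt(3\mu_1+4\nu_1)$ in absolute value, and the remaining pairs at most $25t^2Z^2$. On $[1,3]$ we obtain

$$\alpha\ge920-474.56\,t+60.8\,t^2>43 .$$

Finally, $B$ is a multiple of $I$, with factor at least $6\mu_1-3tZ>0$. □

Theorem 1 and Corollary 1 thus apply. For nearest neighbors at the rest length $a=2^{1/6}\sigma$, one finds $\kappa^2=1-\pi\sqrt3/12$. The preconditioned condition number is then below $7$ on every triangulation of every convex polygon.

With nearest neighbors only, the mesh assumption holds on every lattice triangulation without obtuse angles, including meshes graded down to the atomic scale. To see this, let $p,q$ be the sides of a triangle at a node, and let $e$ be a unit bond strictly between them.

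- If $|p|,|q|\ge\sqrt3$, the opposite side is at distance at least $\sqrt{3/2}$ from the node.
- If $|p|=1$, then $e$ and $2e-p$ form a lattice basis, and $q=i(2e-p)+je$ with integers $i\ge1$, $j\ge0$. So $e=(q+ip)/(2i+j)$ lies in the triangle.

Convexity cannot be dropped from Theorem 1. Take the star-shaped polygon with vertices $r/\gamma_r$, $r\in\mathcal R$, and one interior node at $0$. Then $J=\sum_r\gamma_rK(r)$, which equals $B\succ0$ when $\gamma_r=|r|$. If the cutoff includes a second neighbor $r$, then $r^TK(r)r<0$. Increasing that $\gamma_r$ makes $J$ singular.

### 4.2. Stable Planar Crystals at the Threshold

Let $\Lambda=\mathbb Z^2$, $n=1$, $e_3=e_1+e_2$, and

$$\Phi(\pm e_1)=\Phi(\pm e_2)=1,\qquad\Phi(\pm e_3)=-w-\tfrac1{10},\qquad\Phi(\pm2e_3)=\tfrac1{20}.$$

Then $K(\pm e_3)=-w$ and $\mathcal A(1)=8(1-2w)$. The area assumption holds exactly when $w<1/2$.

**Proposition 2.** *These crystals are stable for $0\le w\le0.55$. For each $w_0\in(1/2,0.55]$ there are $w\in[1/2,w_0)$ and a uniform mesh of a square, satisfying the mesh assumption, on which $J$ is singular.*

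*Proof.* Put $c=|\cos\frac12(\xi_1+\xi_2)|$. The expression in the stability assumption is

$$4\sin^2\tfrac{\xi_1}2+4\sin^2\tfrac{\xi_2}2-4(1-c^2)(w+0.1-0.2c^2).$$

The first two terms add up to at least $4(1-c)$, and $(1+c)(0.65-0.2c^2)<0.95$ on $[0,1]$. This gives positivity for $c<1$. For $c=1$ the last term vanishes. Stability follows.

Divide a square into $N^2$ squares of integer side $h\ge2$, and halve each along $e_3$. Then $J$ is symmetric. With $u$ extended by zero on $h\mathbb Z^2$,

$$h\,u^TJu=\sum_{i=1}^3K(e_i)\,\|u(\cdot+he_i)-u\|^2 .$$

For $w=0$ this is positive definite. For $w=w_0$, the form $\xi_1^2+\xi_2^2-w_0(\xi_1+\xi_2)^2$ is negative at $(1,1)$. A smooth compactly supported function that oscillates in this direction therefore makes the corresponding Dirichlet integral negative. Sampling it gives $u^TJu<0$ for large $N$. The least eigenvalue of $J$ thus vanishes at some $w<w_0$, and Theorem 1 forces $w\ge1/2$. □

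### 4.3. Face-Centered Cubic Crystals

For a pair potential with a radial cutoff on the fcc lattice of spacing $a$, the twelve nearest-neighbor vectors have

$$K(r)=k_0I+k_1\frac{rr^T}{a^2},\qquad k_1=\sum_j j\Big(\phi''(ja)-\frac{\phi'(ja)}{ja}\Big),$$

where the sum runs over $ja$ within the cutoff. The six matrices $rr^T$ are linearly independent. If $k_1\ne0$, the differences of the $K(r)$ span a space of dimension five. For a decoupled crystal the $K(r)$ span at most three dimensions. Hence Theorem 2(ii) and (iii) apply to every stable fcc crystal with $k_1\ne0$.

For the Lennard-Jones potential with $\sigma\le a\le3^{1/6}\sigma$, the coefficient $k_1$ is a positive multiple of $\sum_jj\,\nu(j)$, in the notation of Section 4.1. This sum is at least $2-12\sum_{j\ge2}j^{-7}>0$, so the conclusion holds whenever the crystal is stable.

With nearest neighbors at the rest length, stability is immediate. Each $\Phi(b)$ is a positive multiple of $bb^T$, and the bonds outside any given plane generate the lattice. The same springs are therefore regular on every triangulation of a convex polygon, but singular on some mesh of every tetrahedron.

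## 5. Conclusion and Future Work

For homogeneous crystals under the mesh assumption, the regularity of (RE) can be studied without the H-T assumption. On convex planar domains, the area assumption guarantees it for every mesh. In three dimensions, for stable crystals with at most three components, regularity on all meshes with real nodes is equivalent to monotonicity. The "interpolate and optimize" problem of [1] is regular for every stable crystal and every lattice mesh, since its Hessian is a restriction of a positive definite form.

These results concern regularity and do not address the loss of accuracy described in [10]. We have not determined the exact class of planar crystals that are regular on all meshes of convex polygons. The meshes of Theorem 2 contain very thin elements, and we give no bound on their number or shape. It remains open which bounds on element shape, if any, make (RE) regular for the fcc crystal.

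## References

1. M. Anitescu, D. Negrut, P. Zapol, and A. El-Azab, *A note on the regularity of reduced models obtained by nonlocal quasi-continuum-like approaches*, Preprint ANL/MCS 1303–1105, Argonne National Laboratory, 2007.
2. M. Dobson, M. Luskin, and C. Ortner, *Stability, instability, and error of the force-based quasicontinuum approximation*, Arch. Ration. Mech. Anal., 197 (2010), pp. 179–202.
3. M. S. Floater, *Mean value coordinates*, Comput. Aided Geom. Design, 20 (2003), pp. 19–27.
4. D. Gallistl and S. Tian, *Continuous finite elements satisfying a strong discrete Miranda–Talenti identity*, arXiv:2209.12500, 2022.
5. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, Cambridge University Press, second ed., 1952.
6. A. Maugeri, D. K. Palagachev, and L. G. Softova, *Elliptic and Parabolic Equations with Discontinuous Coefficients*, Wiley-VCH, Berlin, 2000. (An account of the Cordes theory.)
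7. J. Knap and M. Ortiz, *An analysis of the quasicontinuum method*, J. Mech. Phys. Solids, 49 (2001), pp. 1899–1923.
8. Y. Leng, X. Tian, N. A. Trask, and J. T. Foster, *Asymptotically compatible reproducing kernel collocation and meshfree integration for the peridynamic Navier equation*, arXiv:2001.00649, 2020.
9. X. H. Li, M. Luskin, and C. Ortner, *Positive-definiteness of the blended force-based quasicontinuum method*, arXiv:1112.2528, 2011.
10. M. Luskin and C. Ortner, *An analysis of node-based cluster summation rules in the quasicontinuum method*, arXiv:0811.4214, 2008.
11. V. G. Maz'ya and G. I. Kresin, *On the maximum principle for strongly elliptic and parabolic second order systems with constant coefficients*, Math. USSR-Sb., 53 (1986), pp. 457–479.
12. I. Smears and E. Süli, *Discontinuous Galerkin finite element approximation of nondivergence form elliptic equations with Cordès coefficients*, SIAM J. Numer. Anal., 51 (2013), pp. 2088–2106.
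13. E. B. Tadmor, M. Ortiz, and R. Phillips, *Quasicontinuum analysis of defects in solids*, Philos. Mag. A, 73 (1996), pp. 1529–1563.
14. G. Talenti, *Sopra una classe di equazioni ellittiche a coefficienti misurabili*, Ann. Mat. Pura Appl., 69 (1965), pp. 285–304.
15. H. Weyl, *Über die Starrheit der Eiflächen und konvexen Polyeder*, Sitzungsber. Preuss. Akad. Wiss. Berlin (1917), pp. 250–266.
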